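# Pareto efficiency in distributionally robust multiobjective optimization: sharp certificates by worst-case distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** In convex–concave distributionally robust multiobjective optimization, weak and proper efficiency can be certified by one weighted sum and one worst-case distribution per objective. Pareto efficiency cannot. For $p$ objectives, $n$ variables and compact convex ambiguity sets, we characterize it by at most $\min\{p,n+1\}$ successive saddle-point conditions. Whenever finitely many distributions certify efficiency, $n$ per objective suffice. For expected convex losses over a polytope of distributions of dimension $d$, every efficient point is certified by $\min\{n,d+1\}$ distributions per objective, and also by $\min\{n+1,(p-1)(d+1)+1\}$ lexicographically ordered weighted sums. For $p\ge2$, both numbers are optimal for every such polytope, while every other finite-dimensional compact convex ambiguity set admits an efficient point that no finite family of distributions certifies.

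**Keywords** Distributional robustness · Multiobjective optimization · Pareto efficiency · Lexicographic scalarization · Facial reduction · Risk measures

## 1 Introduction

A decision-maker with several criteria and an imperfectly known probability law may evaluate each criterion under its least favourable distribution. It is then natural to ask which distributions explain a given optimal decision, and how many are needed.

La Torre and Rocca (2024, Theorem 5.1) answer this question for weakly and properly efficient solutions of convex–concave problems. Such a solution minimizes a weighted sum in which each objective is evaluated at one worst-case distribution. For uncertain parameters see Kuroiwa and Lee (2012) and Rocca (2022), and for a single objective see Shapiro and Kleywegt (2002). Pareto efficiency lies between the two notions and is not characterized by that theorem.

This paper treats the missing case. In the same convex–concave setting, and without compactness of the feasible set, we show that a point is efficient exactly when the condition of La Torre and Rocca can be iterated until every objective has received a positive weight. At most $\min\{p,n+1\}$ iterations are needed. We then ask when the ambiguity sets can be replaced by finitely many distributions. Whenever this is possible, $n$ distributions per objective suffice. For expected convex losses, $p\ge2$ and a finite-dimensional ambiguity set, it is always possible if and only if that set is a polytope. For each polytope we find the exact size of the certificates in the worst case.

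The closest deterministic result is due to Che et al. (2020). They characterize the Pareto optima of a closed convex subset of $\mathbb R^p$ by at most $p$ successive weighted sums; see also Martínez-Legaz (1990) for lexicographic characterizations. When the upper image is closed, their theorem and a minimax argument give the first part of our main theorem with the bound $p$. Applied to a model with finitely many distributions, their theorem gives a bound that grows with the number of distributions. Bokrantz and Fredriksson (2017) characterize a different, set-based notion of robust efficiency by nonlinear scalarization.

Our construction is a form of the facial reduction of Borwein and Wolkowicz (1981), and it ends with polyhedral separation, as in Lourenço et al. (2018). The new ingredient is the count in Lemma 5.1. A reduction step need not lower the dimension of the decision set, but between any two steps that fail to do so, some step lowers it by at least two. To our knowledge, the resulting bound $n+1$, the bounds on the number of distributions and the sharpness results are new.

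Section 2 gives an example, and Sects. 3 and 4 collect tools and definitions. Section 5 proves the main theorem and Sect. 6 its sharpness. Section 7 treats vector risk measures. Sections 8 and 9 discuss the results and conclude.

## 2 A motivating example

Let $\Omega=\{1,2\}$, allow every distribution on $\Omega$, and take $X=[-1,1]^2$. Consider two losses, arranged in the nested pattern familiar from degenerate semidefinite programs (Sturm, 2000):

$$\phi_1(x,1)=x_1^2,\qquad \phi_1(x,2)=x_2^2-x_1,\qquad \phi_2(x,\omega)=x_2 .$$

The worst-case expectations are $\max\{x_1^2,x_2^2-x_1\}$ and $x_2$. The first is nonpositive only at the origin, so the origin is efficient.

Now fix one distribution, with mass $\theta$ at $\omega=2$. The first objective becomes $(1-\theta)x_1^2+\theta(x_2^2-x_1)$. For small $\varepsilon>0$, the origin is dominated by $(2\varepsilon^2,-\varepsilon)$ if $\theta>0$, and by $(0,-\varepsilon)$ if $\theta=0$. No single distribution explains its efficiency.

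Two distributions do explain it, because the origin is obtained by minimizing first $x_1^2$, then $x_2^2-x_1$, and finally $x_2$.

## 3 Mathematical preliminaries

Throughout, $n,p\ge1$ and the following assumption is in force.

**(A)** The set $X\subseteq\mathbb R^n$ is nonempty and convex. For $i=1,\dots,p$, the set $\mathcal A_i$ of probability measures on $\Omega$ is nonempty, convex, and compact in a Hausdorff vector topology on signed measures. The function $z_i:X\times\mathcal A_i\to\mathbb R$ is convex in $x$, and concave and upper semicontinuous in $\mu$.

This covers the setting of La Torre and Rocca (2024), with their double index written as $i$ and with the semicontinuity used in their minimax argument made explicit.

We use three classical results.

- **Minimax theorem** (Fan, 1953). Let $C$ be convex and let $K$ be a compact convex subset of a Hausdorff topological vector space. If $f:C\times K\to\mathbb R$ is convex on $C$, and concave and upper semicontinuous on $K$, then $\inf_C\max_Kf=\max_K\inf_Cf$.
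- **Polyhedral separation** (Rockafellar, 1970, Theorem 20.2). Let $P,D\subseteq\mathbb R^N$ be nonempty and convex, with $P$ polyhedral and $P\cap\operatorname{ri}D=\emptyset$. Then some hyperplane separates $P$ and $D$ and does not contain $D$.
- **Klee's theorem** (Klee, 1959). A finite-dimensional compact convex set is a polytope if all its linear images in $\mathbb R^2$ are polygons, possibly degenerate.

We also need two elementary facts.

**Lemma 3.1** *Let $f$ be a real convex function on a convex set $Y\subseteq\mathbb R^n$.*

*(i) If $f=0$ on a nonempty convex set $C\subseteq Y$, then $f\ge0$ on $Y\cap\operatorname{aff}C$.*

*(ii) If an affine function $\ell$ takes both signs on $Y$ and $f\ge0$ on $Y\cap\{\ell=0\}$, then $f\ge\beta\ell$ on $Y$ for some $\beta\in\mathbb R$.*

*Proof* (i) A point of $\operatorname{ri}C$ is a local, hence global, minimizer of $f$ on $Y\cap\operatorname{aff}C$.

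(ii) Let $x,y\in Y$ with $\ell(x)>0>\ell(y)$. Convexity at the zero of $\ell$ on $[x,y]$ gives $f(y)/\ell(y)\le f(x)/\ell(x)$. Choose $\beta$ between the supremum of the left side and the infimum of the right side. □

Let $h_1,\dots,h_T$ be real functions on $X$ that vanish at $\bar x$. Put $X_0=X$ and $X_t=\{x\in X_{t-1}:h_t(x)=0\}$. We call these functions a *chain* if $h_t\ge0$ on $X_{t-1}$ for every $t$. Equivalently, the first nonzero entry of $(h_1(x),\dots,h_T(x))$, if there is one, is positive for every $x\in X$. Two operations therefore preserve chains:

- **(C1)** replacing each $h_t$ by a pointwise larger function that vanishes at $\bar x$;
- **(C2)** deleting a function that is a linear combination of its predecessors.

For a chain of convex functions, the sets $X_t$ are convex.

## 4 Multiobjective optimization and certificates

Put

$$Z_i(x)=\max_{\mu\in\mathcal A_i}z_i(x,\mu),\qquad \bar{\mathcal A}_i(x)=\{\mu\in\mathcal A_i:z_i(x,\mu)=Z_i(x)\},$$

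and consider the problem

$$\min_{x\in X}\ Z(x)=(Z_1(x),\dots,Z_p(x)).\tag{DRMP}$$

Inequalities between vectors are componentwise. A point $\bar x\in X$ is *efficient* if $x\in X$ and $Z(x)\le Z(\bar x)$ imply $Z(x)=Z(\bar x)$.

A *level* at $\bar x$ is a pair $(\lambda,\mu)$ with $\lambda\in\mathbb R^p_+$ and $\mu_i\in\bar{\mathcal A}_i(\bar x)$ for every $i$. A list of levels $(\lambda^t,\mu^t)$, $t=1,\dots,T$, is *complete* if $\sum_t\lambda_i^t>0$ for every $i$. We write

$$f_i(x,\mu)=z_i(x,\mu)-Z_i(\bar x),\qquad H_t(x)=\sum_{i=1}^p\lambda_i^t f_i(x,\mu_i^t).$$

Thus $H_t$ is a weighted sum under fixed distributions, normalized by $H_t(\bar x)=0$.

**Definition 4.1** Let $\bar x\in X$.

(i) A *saddle certificate* is a complete list of levels such that $\bar x$ minimizes $H_t$ over $X_{t-1}$ for every $t$, where $X_0=X$ and

$$X_t=\Big\{x\in\operatorname*{argmin}_{X_{t-1}}H_t:\ \mu_i^t\in\bar{\mathcal A}_i(x)\text{ whenever }\lambda_i^t>0\Big\}.$$

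(ii) A *lexicographic certificate* is a complete list of levels such that $H_1,\dots,H_T$ is a chain. In other words, $\bar x$ minimizes these weighted sums lexicographically over $X$.

(iii) For nonempty finite sets $V_i\subseteq\mathcal A_i$, put $Z_i^V(x)=\max_{v\in V_i}z_i(x,v)$. The family $V$ is a *finite reduction* if $Z^V(\bar x)=Z(\bar x)$ and $\bar x$ is efficient for $Z^V$.

**Remark 4.1** For $T=1$, both (i) and (ii) are the condition of La Torre and Rocca (2024) for proper efficiency. Their condition for weak efficiency is a single level with $\lambda\ne0$, without completeness. A saddle certificate refers to worst cases at points other than $\bar x$, whereas (ii) and (iii) involve only finitely many fixed distributions.

## 5 Main results

We begin with the lemma that controls the number of levels. It requires no constraint qualification, continuity or closedness.

**Lemma 5.1** *Let $g_1,\dots,g_N$ be real convex functions on $X$ with $g(\bar x)=0$. There are $T\le n+1$ and $w^1,\dots,w^T\in\mathbb R^N_+$, with supports $E_1\subseteq\dots\subseteq E_T$, such that the functions $h_t=\langle w^t,g\rangle$ form a chain and:*

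*(a) some $x^*\in X$ satisfies $g(x^*)\le0$ and $g_k(x^*)<0$ for all $k\notin E_T$;*

*(b) if $T=n+1$, then $g_k\ge0$ on $X_n$ for all $k\notin E_n$.*

*Proof* Starting from $X_0=X$, define for every $t\ge1$ the convex cone

$$W_t=\{w\in\mathbb R^N_+:\langle w,g\rangle\ge0\text{ on }X_{t-1}\}.$$

Choose $w^t\in\operatorname{ri}W_t$, and define $h_t$, $E_t$ and $X_t$ accordingly. Call $w\in\mathbb R^N_+$ *$t$-null* if its support lies in $E_t$ and $\langle w,g\rangle=0$ on $X_t$.

Every $w\in W_t$ is $t$-null, because $w^t-\varepsilon w\in W_t$ for small $\varepsilon>0$. Since $w^t\in W_{t+1}$, it follows that $E_t\subseteq E_{t+1}$.

Let $T$ be the first $t\ge1$ for which $w^{t+1}$ is $t$-null, with $T=\infty$ if there is none. Put

$$\delta_t=\dim X_{t-1}-\dim X_t,\qquad Y_t=X\cap\operatorname{aff}X_t .$$

Call $t$ *saturated* if every $w\in\mathbb R^N_+$ with $\langle w,g\rangle\ge0$ on $Y_t$ is $t$-null.

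*Step 1. If $\delta_t=0$, then $t$ is saturated.* Indeed, in this case $Y_t\supseteq X_{t-1}$, so every such $w$ belongs to $W_t$.

*Step 2. If $t<T$ is saturated, then $\delta_{t+1}\ge1$. If moreover $\delta_{t+1}=1$, then $t+1$ is saturated.*

Since $w^{t+1}$ is not $t$-null, there is $x^-\in Y_t$ with $h_{t+1}(x^-)<0$. By Lemma 3.1(i), $h_{t+1}\ge0$ on $Y_{t+1}$. Hence $x^-\notin\operatorname{aff}X_{t+1}$, and $\delta_{t+1}\ge1$.

Suppose that $\delta_{t+1}=1$. Choose an affine function $\ell$ on $\operatorname{aff}X_t$ whose zero set is $\operatorname{aff}X_{t+1}$ and which satisfies $\ell(x^-)<0$.

We claim that $\ell\ge0$ on $X_t$. Otherwise take $u\in X_t$ with $\ell(u)<0$, and $y\in\operatorname{ri}X_{t+1}$. Write $x^--y=\theta(u-y)+v$, where $\theta=\ell(x^-)/\ell(u)>0$ and $v$ is parallel to $\operatorname{aff}X_{t+1}$. For small $\varepsilon>0$,

$$y+\varepsilon(x^--y)=\varepsilon\theta u+(1-\varepsilon\theta)\Big(y+\frac{\varepsilon}{1-\varepsilon\theta}\,v\Big)\in X_t .$$

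At this point $h_{t+1}\le\varepsilon h_{t+1}(x^-)<0$, which contradicts $w^{t+1}\in W_{t+1}$. The claim follows.

As $\ell$ does not vanish identically on $X_t$, it takes both signs on $Y_t$. Lemma 3.1(ii) gives $h_{t+1}\ge\alpha\ell$ on $Y_t$, and evaluation at $x^-$ shows that $\alpha>0$.

Now let $w\ge0$ satisfy $\langle w,g\rangle\ge0$ on $Y_{t+1}$. The same lemma gives $\beta\in\mathbb R$ with $\langle w,g\rangle\ge\beta\ell$ on $Y_t$. For $w'=\alpha w+|\beta|w^{t+1}$ we obtain

$$\langle w',g\rangle\ge\alpha(\beta+|\beta|)\,\ell\quad\text{on }Y_t.\tag{1}$$

Since $\ell\ge0$ on $X_t$, we have $w'\in W_{t+1}$. Thus $w'$ is $(t+1)$-null, and so is $w$. Hence $t+1$ is saturated.

*Step 3. The bound on $T$.* Let $\tau\le T$ be finite. By Steps 1 and 2, between any two zeros in the list $\delta_1,\dots,\delta_\tau$ there is an entry at least $2$. Therefore

$$\tau-1\le\sum_{t=1}^{\tau}\delta_t\le n,\tag{2}$$

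and $T\le n+1$.

*Step 4. Proof of (b).* If $T=n+1$, equality holds throughout (2) for $\tau=T$. Consequently $X_T=\{\bar x\}$, the list contains a zero, and every entry after its last zero equals $1$.

If $\delta_T=0$, then $X_n=\{\bar x\}$ and (b) is clear. Otherwise $\delta_T=1$, and $n$ is saturated by Steps 1 and 2. Fix $k\notin E_n$. Since $g_k=0$ on $Y_T=\{\bar x\}$, we may use Step 2 with $t=n$ and with $w$ equal to the unit vector $e_k$.

If $\beta\le0$, then (1) gives $\langle w',g\rangle\ge0$ on $Y_n$. Hence $w'$ is $n$-null, contrary to $k\notin E_n$. So $\beta>0$, and $g_k\ge\beta\ell\ge0$ on $X_n$.

*Step 5. Proof of (a).* The definition of $T$ gives $E_{T+1}=E_T$ and $X_{T+1}=X_T$. Thus every element of $W_{T+1}$ is $T$-null. Since $h_T=0$ on $X_T$, each $g_k$ with $k\in E_T$ is both convex and concave on $X_T$. It follows that

$$D=\{g(x)+s:\ x\in X_T,\ s\in\mathbb R^N_+,\ s_k=0\text{ for }k\in E_T\}$$

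is convex. It contains $0$.

Suppose that $\operatorname{ri}D$ misses $-\mathbb R^N_+$. Polyhedral separation gives $w\ge0$ such that $\langle w,\cdot\rangle$ is nonnegative and not identically zero on $D$. Then $w\in W_{T+1}$, so $w$ is $T$-null and $\langle w,\cdot\rangle$ vanishes on $D$. This is a contradiction.

Hence there is $y\in\operatorname{ri}D$ with $y\le0$. Let $e=\sum_{k\notin E_T}e_k$. Since $y+e\in D$, we have $y-\varepsilon e\in D$ for small $\varepsilon>0$. Thus $g(x^*)\le y-\varepsilon e$ for some $x^*\in X_T$. □

We can now prove the main theorem.

**Theorem 5.1** *Assume (A) and let $\bar x\in X$.*

*(i) The point $\bar x$ is efficient for (DRMP) if and only if it has a saddle certificate. The certificate can be chosen with $T\le\min\{p,n+1\}$.*

*(ii) The following statements are equivalent, and they imply that $\bar x$ is efficient:*

- *(a) $\bar x$ has a finite reduction;*
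- *(b) $\bar x$ has a lexicographic certificate;*
- *(c) $\bar x$ has a lexicographic certificate with $T\le n+1$ in which each objective has positive weight at no more than $n$ levels;*
- *(d) $\bar x$ has a finite reduction with $V_i\subseteq\bar{\mathcal A}_i(\bar x)$ and $|V_i|\le n$ for every $i$.*

*(iii) Suppose that each $z_i$ is affine in $\mu$ and $\dim\mathcal A_i\le d<\infty$. Then the bounds in (c) and (d) improve to*

$$T\le\min\{n+1,(p-1)(d+1)+1\},\qquad |V_i|\le\min\{n,d+1\}.\tag{3}$$

*If, in addition, every $\mathcal A_i$ is a polytope, then (a)–(d) are equivalent to the efficiency of $\bar x$.*

*Proof* (i) Take a saddle certificate and a point $x\in X$ with $Z(x)\le Z(\bar x)$. If $x\in X_{t-1}$, then

$$0\le H_t(x)\le\langle\lambda^t,Z(x)-Z(\bar x)\rangle\le0.$$

Hence $z_i(x,\mu_i^t)=Z_i(x)=Z_i(\bar x)$ whenever $\lambda_i^t>0$, and $x\in X_t$. Induction and completeness give $Z(x)=Z(\bar x)$.

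Conversely, let $\bar x$ be efficient and apply Lemma 5.1 to $g=Z-Z(\bar x)$. Part (a) of the lemma forces $E_T=\{1,\dots,p\}$. Delete each weight vector that lies in the span of its predecessors. This preserves the chain, by (C2), and the union of the supports. We are left with vectors $\lambda^1,\dots,\lambda^T$, where now $T\le\min\{p,n+1\}$. Let $X_t$ be the sets of this chain.

The minimax theorem on $X_{t-1}\times\prod_i\mathcal A_i$ gives $\mu^t$ such that

$$0\le\sum_i\lambda_i^tf_i(x,\mu_i^t)\le\langle\lambda^t,g(x)\rangle\qquad(x\in X_{t-1}).\tag{4}$$

Taking $x=\bar x$ shows that $\mu_i^t\in\bar{\mathcal A}_i(\bar x)$ whenever $\lambda_i^t>0$. For the other indices, choose $\mu_i^t\in\bar{\mathcal A}_i(\bar x)$ arbitrarily.

The right side of (4) vanishes exactly when both inequalities are equalities. This means that $x$ minimizes $H_t$ on $X_{t-1}$ and that $\mu_i^t\in\bar{\mathcal A}_i(x)$ whenever $\lambda_i^t>0$. Thus the $X_t$ are the sets of Definition 4.1(i).

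(ii) Since $Z^V\le Z$, statement (a) implies efficiency. The implications (c)⇒(b) and (d)⇒(a) are trivial.

Given a lexicographic certificate, put $V_i=\{\mu_i^t:\lambda_i^t>0\}$. If $Z^V(x)\le Z(\bar x)$, then $H_t(x)\le0$ for all $t$. The chain property forces $H_t(x)=0$ for all $t$. Hence $f_i(x,v)=0$ for all $v\in V_i$, and $Z^V(x)=Z(\bar x)$. This proves (b)⇒(a) and (c)⇒(d).

It remains to prove (a)⇒(c). Let $V$ be a finite reduction. The sets $V_i^0=V_i\cap\bar{\mathcal A}_i(\bar x)$ are nonempty. Apply Lemma 5.1 to the functions $g_{(i,v)}=f_i(\cdot,v)$, with $v\in V_i^0$.

Every objective occurs in $E_T$. Suppose that $i$ does not, and put $x_\varepsilon=\bar x+\varepsilon(x^*-\bar x)$. For all $j$ and $v\in V_j$,

$$f_j(x_\varepsilon,v)\le(1-\varepsilon)f_j(\bar x,v)+\varepsilon f_j(x^*,v).$$

For $v\in V_j^0$ the right side is nonpositive, and it is negative when $j=i$. For $v\notin V_j^0$ it is negative when $\varepsilon>0$ is small. So $x_\varepsilon$ dominates $\bar x$ for $Z^V$, a contradiction.

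If $T=n+1$, replace $w^{n+1}$ by the indicator vector of the pairs $(i,v)$ whose objective $i$ does not occur in $E_n$. By Lemma 5.1(b), we still have a chain. In either case, each objective now occurs in at least one and at most $n$ of the weight vectors. Define

$$\lambda_i^t=\sum_{v\in V_i^0}w^t_{(i,v)},\qquad \mu_i^t=\frac1{\lambda_i^t}\sum_{v\in V_i^0}w^t_{(i,v)}\,v,\tag{5}$$

taking any $\mu_i^t\in V_i^0$ when $\lambda_i^t=0$. Concavity gives $\mu_i^t\in\bar{\mathcal A}_i(\bar x)$ and $H_t\ge\langle w^t,g\rangle$. By (C1), these levels satisfy (c).

(iii) Start with a certificate as in (c), and stop it at the first level $T$ at which it is complete. Some objective has zero weight at all earlier levels. Hence the vectors

$$\nu^t=(\lambda_1^t\mu_1^t,\dots,\lambda_p^t\mu_p^t),\qquad t<T,$$

lie in a space of dimension at most $(p-1)(d+1)$.

Each $f_i(x,\cdot)$ extends linearly to the span of $\mathcal A_i$, and $\lambda_i^t$ is the total mass of $\lambda_i^t\mu_i^t$. Thus both $H_t$ and $\lambda^t$ depend linearly on $\nu^t$. Deleting the levels $t<T$ for which $\nu^t$ lies in the span of its predecessors preserves the chain and its completeness. This gives the first bound in (3).

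For the second bound, list for each $i$ the measures $\mu_i^t$ with $\lambda_i^t>0$, in order. Let $V_i$ consist of those that are not affine combinations of earlier members of this list. Then $1\le|V_i|\le\min\{n,d+1\}$.

Suppose that $Z^V(x)\le Z(\bar x)$. We show by induction on $t$ that $f_i(x,\mu_i^t)=0$ whenever $\lambda_i^t>0$. If this holds at all earlier levels, the chain property gives $H_t(x)\ge0$. A term of $H_t(x)$ with positive weight is nonpositive if $\mu_i^t\in V_i$. Otherwise it is zero, because $f_i(x,\cdot)$ is affine. Hence all the terms vanish. It follows that $Z^V(x)=Z(\bar x)$, so $V$ is a finite reduction.

Finally, if each $\mathcal A_i$ is a polytope, let $V_i$ be its set of vertices. Then $Z^V=Z$, and efficiency implies (a). □

**Remark 5.1** Suppose that the functions $z_i(\cdot,\mu)$ are finite and convex on an open convex set containing $X$. The minimization required at level $t$ of either certificate is then equivalent to

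$$0\in\sum_{i=1}^p\lambda_i^t\,\partial_xz_i(\bar x,\mu_i^t)+N_{X_{t-1}}(\bar x),$$

where $N$ denotes the normal cone. Theorem 5.1(i) therefore gives first-order conditions that are necessary and sufficient for efficiency.

## 6 Sharpness results

In this section $\Omega$ is a compact metric space and measures carry the weak topology. All objectives have the same nonempty compact convex ambiguity set $\mathcal A$. An *expected-loss problem* is one with $z_i(x,\mu)=\mathbb E_\mu\phi_i(x,\omega)$, where $\phi_i$ is continuous and is convex in $x$ for every $\omega$.

If $\mathcal A$ is finite-dimensional, every affine function on $\mathcal A$ has the form $\mu\mapsto\mathbb E_\mu a$ with $a\in C(\Omega)$. This holds because $C(\Omega)$ separates the points of the span of $\mathcal A$.

**Theorem 6.1** *Let $p\ge2$, let $\bar x$ be an interior point of $X$, and let $\dim\mathcal A=d<\infty$. Each of the following statements holds for a suitable expected-loss problem in which $\bar x$ is efficient.*

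*(i) If $\mathcal A$ is a polytope, every lexicographic certificate has at least $\min\{n+1,(p-1)(d+1)+1\}$ levels.*

*(ii) If $\mathcal A$ is a polytope, every finite reduction has $|V_1|\ge\min\{n,d+1\}$.*

*(iii) Every saddle certificate has at least $\min\{p,n+1\}$ levels.*

*(iv) If $\mathcal A$ is not a polytope, there is no finite reduction and no lexicographic certificate. In this case the losses can be chosen affine in $x$.*

*Proof* We may assume that $\bar x=0$.

*Construction for polytopes.* Choose faces $F_0\subset\dots\subset F_d=\mathcal A$ with $\dim F_j=j$, and put $F_{-1}=\emptyset$. Let $a_0=1$. For $1\le j\le d$, choose $a_j\in C(\Omega)$ such that $\mathbb E_\mu a_j$ is nonnegative on $\mathcal A$ and vanishes there exactly on $F_{j-1}$.

Fix an integer $r$ with $1\le r\le\min\{n,(p-1)(d+1)\}$. Define recursively

$$y_1(x)=x_1,\qquad y_{k+1}(x)=x_{k+1}+\sqrt{y_k(x)},$$

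and let $C$ be the set of $x\in\mathbb R^n$ for which $y_1(x),\dots,y_r(x)$ are defined and nonnegative. Each $y_k$ is continuous and concave on its closed convex domain. Thus $C$ is closed and convex, and it contains $0$. For $k\le r$,

$$x\in C,\quad x_1=\dots=x_{k-1}=0\quad\Longrightarrow\quad x_k\ge0.\tag{6}$$

Put $u_0(x)=\operatorname{dist}(x,C)^2$, $u_k(x)=x_k$ for $1\le k<r$, and $u_k=0$ for $k\ge r$. Define

$$\phi_i(x,\omega)=\sum_{j=0}^da_j(\omega)\,u_{(i-1)(d+1)+j}(x)\quad(i<p),\qquad \phi_p(x,\omega)=x_r .$$

The only function $u_k$ that is not affine is $u_0$, which is convex and has coefficient $1$. The losses are therefore convex in $x$. They all vanish at $0$.

*The origin is efficient.* Suppose that $Z(x)\le0$. We show that $u_k(x)=0$ for $k=0,\dots,r-1$, in this order. Write $k=(i-1)(d+1)+j$ with $0\le j\le d$, and choose $\mu\in F_j\setminus F_{j-1}$. Then $\mathbb E_\mu a_j>0$, and $\mathbb E_\mu a_{j'}=0$ for $j'>j$. By induction,

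$$0\ge z_i(x,\mu)=(\mathbb E_\mu a_j)\,u_k(x).$$

For $k=0$ this gives $x\in C$. For $k\ge1$, together with (6), it gives $x_k=0$. Finally, $Z_p(x)\le0$ and (6) give $x_r=0$. Hence $Z(x)=0$.

*The last objective must wait.* Consider any list of levels whose functions $H_t$ form a chain. They have the form

$$H_t(x)=c_0^tu_0(x)+\sum_{k=1}^rc_k^tx_k,\qquad c_k^t\ge0,\quad c_r^t=\lambda_p^t .$$

Let $C_t=\{x\in X\cap C:x_1=\dots=x_{t-1}=0\}$. We claim that, for each level $t\le r$, we have $c_k^t=0$ for $t\le k\le r$ and $X_t\supseteq C_t$.

For $t=1$, the function $H_1$ is nonnegative near $0$, and $0\le u_0(x)\le\|x\|^2$. Its linear part therefore vanishes, and $H_1=0$ on $C_1$.

Let $2\le t\le k\le r$ and put $\gamma=2^{-(k-t+1)}$. For small $\varepsilon>0$, the point $\varepsilon e_{t-1}-\varepsilon^\gamma e_k$ belongs to $C_{t-1}\subseteq X_{t-1}$. Hence

$$c_{t-1}^t\varepsilon-c_k^t\varepsilon^\gamma\ge0 .$$

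Letting $\varepsilon\downarrow0$ gives $c_k^t=0$. Thus $H_t=0$ on $C_t$, which proves the claim. In particular,

$$\lambda_p^t=0\quad\text{at every level }t\le r.\tag{7}$$

(i) Take $r=\min\{n,(p-1)(d+1)\}$. Completeness and (7) give $T\ge r+1$.

(ii) Take $r=\min\{n,d+1\}$, so that $\phi_i=0$ for $1<i<p$. Given a finite reduction $V$, formula (5) produces a lexicographic certificate with $\mu_1^t\in\operatorname{conv}V_1$. Stop it at the first level with $\lambda_p^t>0$.

At the earlier levels, $H_t$ depends linearly on $\lambda_1^t\mu_1^t\in\operatorname{span}V_1$. By (C2), we may delete all but at most $|V_1|$ of those levels and still have a chain. Then (7) gives $|V_1|\ge r$.

(iii) Use the losses constructed for $d=0$ and $r=\min\{n,p-1\}$. They do not depend on $\omega$, so they can be used with any $\mathcal A$. For these losses saddle certificates and lexicographic certificates coincide, and (7) applies.

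(iv) By Klee's theorem, some planar image $B=\{(\mathbb E_\mu a,\mathbb E_\mu b):\mu\in\mathcal A\}$, with $a,b\in C(\Omega)$, is not a polygon. Let $\sigma$ be its support function.

Suppose that, for all $u,v\in\mathbb R^2$, the function $\xi\mapsto\sigma(u+\xi v)$ were affine on some interval $[0,\varepsilon]$ with $\varepsilon>0$. By compactness, $\sigma$ would be piecewise affine on each side of the square $\{\|u\|_\infty=1\}$. By homogeneity it would be piecewise linear, and $B$ would be a polygon.

Thus, after replacing $a$ and $b$ by suitable linear combinations, the convex function

$$s(\xi)=\max_{\mu\in\mathcal A}\mathbb E_\mu(a+\xi b)$$

is affine on no such interval. Put

$$\phi_1(x,\omega)=a(\omega)+x_1b(\omega)-s(0)-s'_+(0)x_1,\qquad \phi_p(x,\omega)=-x_1,$$

and let all other losses be zero. Then $Z(0)=0$, and $Z_1(x)>0$ whenever $x_1>0$. So $Z(x)\le0$ forces $x_1=0$, and the origin is efficient.

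On the other hand, $Z_1(\varepsilon e_1)=o(\varepsilon)$ as $\varepsilon\downarrow0$. For fixed $\mu$, the affine function $\varepsilon\mapsto z_1(\varepsilon e_1,\mu)$ lies below $Z_1(\varepsilon e_1)$. Either it is negative at $0$, or it vanishes at $0$ and has nonpositive slope. In both cases it is nonpositive for small $\varepsilon>0$.

For any finite family $V$ and small $\varepsilon>0$, we therefore have $Z^V(\varepsilon e_1)\le0$ and $Z_p^V(\varepsilon e_1)<0$. There is no finite reduction. By Theorem 5.1(ii), there is no lexicographic certificate either. □

Combining the two theorems gives the following characterization.

**Corollary 6.1** *Let $p\ge2$, let $X$ have nonempty interior, and let $\mathcal A$ have finite dimension $d$. Every efficient point of every expected-loss problem has a finite reduction if and only if $\mathcal A$ is a polytope. In that case, neither bound in (3) can be lowered.*

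## 7 Applications

We return to the portfolio problem of La Torre and Rocca (2024). Let $\Omega=\{\omega_1,\dots,\omega_m\}$ and $X=\{x\in\mathbb R^n_+:\sum_kx_k\le1\}$. Let $\psi_i(x,\omega)$, $i=1,\dots,p$, be portfolio aggregators that are concave in $x$. A vector of coherent risk measures leads to the objectives

$$Z_i(x)=\max_{Q\in\mathcal P_i}\mathbb E_Q[-\psi_i(x,\omega)],$$

where each $\mathcal P_i$ is a compact convex set of distributions. Theorem 5.1(i) characterizes the efficient portfolios for every such vector.

For Conditional Value-at-Risk at level $\alpha\in(0,1)$, with reference probabilities $\pi_k>0$, the ambiguity set is

$$\mathcal P_\alpha=\Big\{Q\in\mathbb R^m_+:\ \sum_kQ_k=1,\ Q_k\le\pi_k/\alpha\text{ for all }k\Big\}.$$

This is a polytope of dimension $m-1$, since $\pi$ satisfies all its inequalities strictly. Theorems 5.1 and 6.1 give the following result.

**Proposition 7.1** *Let $\mathcal P_i=\mathcal P_{\alpha_i}$ for every $i$. For $\bar x\in X$, the following statements are equivalent:*

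1. *the portfolio $\bar x$ is efficient;*
2. *it has a lexicographic certificate with at most $\min\{n+1,(p-1)m+1\}$ levels;*
3. *it has a finite reduction with at most $\min\{n,m\}$ worst-case distributions per risk component.*

*If $p\ge2$ and the levels $\alpha_i$ are equal, each bound is attained for suitable concave aggregators.*

**Remark 7.1** The same equivalences hold for Monge–Kantorovich balls on a finite metric space, since these are polytopes. A sufficiently small relative-entropy ball of positive radius around $\pi$ is not a polytope when $m\ge3$. For such a ball and $p\ge2$, finite reductions can fail to exist even for affine aggregators.

## 8 Discussion

Weak and proper efficiency can each be explained by one distribution per objective. For Pareto efficiency, the number needed is either at most $n$ or infinite. The finite bound does not depend on the size of the sample space, the number of objectives or the number of vertices of the ambiguity set.

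The results have two limitations. Theorem 5.1 allows infinite-dimensional ambiguity sets and functionals that are concave in the distribution, but Corollary 6.1 concerns only expected losses and finite-dimensional sets. Also, the bounds measure the size of certificates, and we make no claim about the cost of computing them.

## 9 Conclusion

We have extended the scalarization theorem of La Torre and Rocca (2024) to Pareto efficient solutions of convex–concave problems, with the optimal bound $\min\{p,n+1\}$ on the number of levels. For expected convex losses and at least two objectives, polytopes are exactly the finite-dimensional compact convex ambiguity sets for which finitely many distributions always certify efficiency. For each polytope we have determined how many distributions, and how many weighted sums, are needed in the worst case.
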